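# Online Contract Design for Creators with Few Latent Traits: Competing with All Bounded Contracts in the Era of GenAI

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A content platform pays creators according to the quality of their work and the verdict of a GenAI detector, and it must learn the payment rule by trial and error. Known regret bounds for this problem approach the horizon $T$ as the contract gains parameters. We show that the diversity of the creators can take the place of the dimension of the contract.

We assume i.i.d. myopic creators, exactly observed quality, costs and revenue that are nondecreasing in quality, and a detector with known error rates. Suppose that costs depend in an unknown Lipschitz way on $k$ hidden traits, and monotonically on a hidden skill in each of a fixed number of production tools. One algorithm, which knows none of this structure, has regret $\widetilde O(T^{1-1/(32k+95)})$ against the best of all bounded contracts. The number of quality levels enters only through logarithms. Conversely, if the number of levels may grow with $T$, every algorithm has worst-case regret at least $T^{1-2/k-o(1)}$. The minimax regret is therefore $T^{1-\Theta(1/k)}$. The upper bound follows from a guarantee for arbitrary populations, which is polynomial in a Kolmogorov width of the population. Our bounds concern rounds of interaction, not running time.

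## 1 INTRODUCTION

Video and social platforms buy their content from a large population of independent creators. The platform announces how it will pay, and each creator decides what to make and how. Generative AI (GenAI) has widened this decision. Content of a given quality can now be made by hand, by a model, or by both, at very different costs.

Liu, Zheng, Wu and Chen [1] observed that paying for quality alone can lead able creators to submit mediocre GenAI content. They proposed to pay according to both quality and the output of a GenAI detector, and to learn the contract online. For a family of contracts with $d$ parameters they state an $O(T^{d/(d+1)})$ regret bound, and they single out this curse of dimensionality as a main obstacle. Their creators share one cost function and differ only in an effort budget. Their detector never errs, and human–AI collaboration is left out.

The dependence on $d$ is not peculiar to their method. The bound of Zhu et al. [2] for feature-based contracts is $O(T^{(d+1)/(d+2)})$, where $d$ is the covering dimension of the contract family. With general hidden actions and $m$ outcomes, the minimax regret is $\widetilde\Theta(T^{m/(m+1)})$, even for a single agent type [5]. These results suggest that a platform must choose between expressive contracts and learnable ones.

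In this work we show that it need not choose, provided that quality is observed and creators differ in only a few ways. There are two challenges. First, the platform does not know in which ways they differ. It has no list of types and no model of their costs. Second, it must predict the response to exponentially many contracts that it never posts, and natural extrapolation schemes amplify noise exponentially.

Our solution starts from a closure property. The pointwise maximum of two contracts is again a contract, even when the detector is noisy, and a creator refuses it exactly when she refuses both. Posting the maximum therefore measures an *inner product* between two refusal events, although no creator is ever observed twice. From such inner products the platform builds a small basis, and certifies its predictions for all other contracts with errors that only add.

Our contributions, all in the model of Section 2, are as follows.

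- **A guarantee for every population.** A near-optimal contract can be learned in a number of rounds polynomial in the inverse accuracy, in a width that measures the population's diversity, and in the logarithm of the number of quality levels. The detector may be perfect, noisy or absent.
- **The minimax rate, up to a constant factor in the exponent's distance from 1.** With $k$ Lipschitz traits and a fixed number of tools, the regret is $\widetilde O(T^{1-1/(32k+95)})$ (Theorem 1). With $T^{o(1)}$ quality levels it can be as large as $T^{1-2/k-o(1)}$ (Theorem 3).
- **The profit–quality frontier.** The same exploration recovers the whole trade-off between profit and mean quality, using lotteries over contracts, against all contracts that stay slightly below the payment cap (Theorem 2).

## 2 PRELIMINARIES

### 2.1 Online Contract Design

**Content Creation.** Content has a quality level $q\in\{0,1,\dots,M\}$, where level $0$ is an empty submission. The number $M$ may be huge, for example the number of values of a floating-point score. Content is made in a mode $s\in\{\mathrm H,\mathrm A\}$. Mode H is unaided human work. Mode A covers every workflow that uses GenAI, with any amount of human editing. A creator $\omega$ has private costs $c_\omega(q,s)\in[0,\infty]$, nondecreasing in $q$, with $c_\omega(0,s)=0$.

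**Detector.** The mode is hidden. A detector outputs a label from a finite set, with a known distribution that depends only on the mode. Paying an amount in $[0,1]$ for each label gives a pair $(z_{\mathrm H},z_{\mathrm A})$ of expected payments. Let $Z\subseteq[0,1]^2$ be the set of these pairs. It is compact and convex, and it contains the diagonal. It is the whole square for a perfect detector, and the diagonal when there is no detector.

**Contract.** A contract specifies a payment in $[0,1]$ for each level and label. We identify it with its expected payments $f(q,s)$. Thus a contract is an arbitrary map $f:\{0,\dots,M\}\to Z$.

**Creator.** In each round a creator is drawn independently from an unknown population $P$. She chooses $x_f=(q,s)$ to attain
$$u_\omega(f)=\max_{q,s}\,\{f(q,s)-c_\omega(q,s)\}\in[0,1].$$
Ties go to the higher level, and then to mode H. The *surplus* of $f$ is $U(f)=\mathbb E\,u_\omega(f)$.

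**Platform.** The platform observes the level, the label, and a revenue in $[0,1]$. Given the past and the creator's choice, the revenue has mean $R(q)$, where $R$ is unknown and nondecreasing.

### 2.2 Problem Formulation

The profit of a contract, and the regret of posting $f_1,\dots,f_T$, are
$$\pi(f)=\mathbb E\,(R-f)(x_f),\qquad \mathfrak R_T=T\sup_f\pi(f)-\mathbb E\sum_{t=1}^T\pi(f_t).$$
The supremum is over all contracts. A fixed pool of creators who all respond in every round, as in [1], is covered by our upper bounds. Let $P$ be uniform on the pool, read one random response per round, and measure regret per creator.

**Assumption 1 (Traits and Tools).** *A creator has traits $\theta\in[0,1]^k$ and skills $\sigma_1,\dots,\sigma_r\in\mathbb R$, where $k\ge0$ and $r\ge1$, with an arbitrary joint distribution. Her costs satisfy*
$$\min\{c_\omega(q,s),1\}=\min_{i\le r}c_i(\theta,\sigma_i;q,s).$$
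*Each $c_i$ is real-valued, nonincreasing in $\sigma_i$, and $\Lambda$-Lipschitz in $\theta$ for the sup norm, where $\Lambda\ge1$.*

Here $c_i$ is the cost of using tool $i$, and the creator takes the cheapest tool. The platform knows none of these objects. No continuity in skill or quality is required, and no single-crossing condition. If creators may lower the quality of their output for free, the model of [1] is the case $k=0$, $r=1$, with the effort budget as the skill.

Our general bound does not need Assumption 1. Let $y$ be uniform on $[0,1]$ and independent of $\omega$. Define the *refusal indicator*
$$\phi_f(\omega,y)=\mathbf 1\{u_\omega(f)<y\},\qquad\text{so that}\qquad \mathbb E\,\phi_f=1-U(f).$$
Norms of functions are taken in $L^2$ of the pair $(\omega,y)$.

**Definition 1 (Diversity).** *$W(\gamma)$ is the least $D\ge1$ such that some $D$-dimensional subspace of $L^2$ is within squared distance $\gamma$ of every $\phi_f$.*

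This is a Kolmogorov width. It is finite for $\gamma>0$, because $\|\phi_f-\phi_{f'}\|^2\le\|f-f'\|_\infty$.

**Lemma 1.** *Let $J\ge2$ be an integer. A population with $N$ types has $W(1/J)\le NJ$. Under Assumption 1,*
$$W(4/J)\le\lceil\Lambda J\rceil^kJ^2\,\bigl(2+\log_2(rJ)\bigr)^{2r}.$$

Lemmas 1–4 are proved in Appendix A.

### 2.3 Design Challenges

**The Subspace Is Unknown.** The platform cannot see the subspace in Definition 1, so it has no feature vectors on which to run a linear bandit. It cannot isolate types either, since every type may have probability zero.

**Errors Compound.** A contract can be assembled from simple offers, one at a time. Rewriting each partial result in a basis can multiply the error by the size of the coefficients at every step. We need a way to check, from data alone, that this has not happened.

## 3 CONTRACT DESIGN

Fix an accuracy $\varepsilon\in\{2^{-4},2^{-5},\dots\}$. Put $\delta=\varepsilon^2$, $L=1/\delta$ and $\ell=2L$. We learn the surplus of every contract to within $O(\delta)$, and then extract a profitable contract.

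### Solution Setup

Write $f\vee f'$ for the pointwise maximum of expected payments.

**Lemma 2 (Closure).** *The set $Z$ is closed under coordinatewise maxima and minima. Hence $f\vee f'$ is a contract, and*
$$\phi_{f\vee f'}=\phi_f\,\phi_{f'}.$$
*For any contract $f$, one round yields a Bernoulli sample with mean $\mathbb E\,\phi_f$.*

**Lemma 3 (Bisection).** *Let $F:\{0,\dots,M'\}\to[0,1]$ be nondecreasing, and suppose it can be evaluated to within $\eta$. One can evaluate $F$ at no more than $2+\lceil\log_2(M'+1)\rceil/\eta$ points, called landmarks, so that*
$$F(q)-F(\underline q)\le5\eta\quad\text{for all }q,$$
*where $\underline q$ is the largest landmark not above $q$. This determines $F$ everywhere to within $6\eta$.*

### Step 0: Discretization

For each mode $s$ and each $i\in\{1,\dots,L\}$, take the least element of $\{z\in Z:z_s\ge i/L\}$. It exists by compactness and Lemma 2. List these pairs as $z^1,\dots,z^\ell$.

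The *offer* $o_{j,q}$ is the contract that pays $z^j$ at level $q$ and nothing elsewhere. Let $o_{j,M+1}=0$. Since costs are nondecreasing, $\phi_{o_{j,q}}$ is pointwise nondecreasing in $q$.

For each $j$, apply Lemma 3 to $q\mapsto\mathbb E\,\phi_{o_{j,q}}$ with $\eta=\delta/\ell$. Let $\mathcal G$ consist of the constant $1$ and the refusal indicators of all landmark offers. Its size is $G=O(\varepsilon^{-6}\log 2M)$. A *word* is a sequence of $\ell$ members of $\mathcal G$, and its *mean* is the expectation of their product.

**Lemma 4.** *If the evaluations are accurate, then from any contract $f$ one can compute a word whose mean is within $6\delta$ of $1-U(f)$.*

### Step 1: Learning the Surplus

There are $G^\ell$ words, and we need all their means. The algorithm keeps a list $b_1,\dots,b_n$ of products of members of $\mathcal G$, with $b_1=1$. For $a\in\mathbb R^n$ let $h_a=\sum_ia_ib_i$. Define the table
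$$X(g,i,j)=\mathbb E[g\,b_ib_j],\qquad g\in\mathcal G,\quad i,j\le n.$$
Every entry can be sampled, by Lemma 2. Since $g^2=g$,
$$\|gh_a-h_{a'}\|^2=\sum_{i,j}\Bigl[(a_ia_j-2a_ia'_j)\,X(g,i,j)+a'_ia'_j\,X(1,i,j)\Bigr].\tag{1}$$
Let $\widehat E(g,a,a')$ denote the right side computed from estimated entries. Set $\tau=\delta/(4\ell)$.

**Definition 2 (Certificate).** *A certificate for the word $(g_1,\dots,g_\ell)$ is a sequence $a^0,\dots,a^\ell$ in the Euclidean unit ball of $\mathbb R^n$, with $a^0=(1,0,\dots,0)$, such that $\widehat E(g_j,a^{j-1},a^j)\le5\tau^2$ for all $j$.*

> **Algorithm 1: Certified Extrapolation** (confidence parameter $\beta$)
>
> 1. Start with the list $b_1=1$.
> 2. Let $n$ be the length of the list, and let $\xi=\tau^2/(4n)$. Bring the number of samples of each table entry up to $\lceil\xi^{-2}\ln(4Gn^4/\beta)\rceil$. Let $\widehat X$ be the table of empirical means.
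> 3. If some word $(g_1,\dots,g_\ell)$ has no certificate, append its $\ell$ prefix products $g_1,\ g_1g_2,\ \dots,\ g_1\cdots g_\ell$ to the list and return to line 2.
> 4. Otherwise, fix a certificate for each word, and estimate its mean by $\sum_ia^\ell_i\,\widehat X(1,i,1)$.

The search in line 3 uses no new samples. The next statement holds for indicator functions on any probability space whose products can be sampled.

**Proposition 1.** *Suppose every product of members of $\mathcal G$ is within squared distance $\tau^2/4$ of an unknown subspace $V$ of dimension $D\ge1$. With probability at least $1-\beta$, Algorithm 1 estimates the mean of every word to within $\delta$, and the number of samples it uses is*
$$O\!\left(G\,\ell^8D^4\delta^{-4}\log^5\frac{2G\ell D}{\delta\beta}\right).$$

*Proof.* The samples of an entry form an i.i.d. stream from the time the entry is created. The number used in each pass depends only on the index of the pass. By Hoeffding's inequality, a pass with list length $n$ has an entry with error above $\xi$ with probability at most $\beta/(2n^2)$. These probabilities sum to less than $\beta$, so assume that all entries are accurate in all passes.

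Vectors in the unit ball have $\ell_1$-norm at most $\sqrt n$. The coefficients in (1) therefore have absolute sum at most $4n$, and
$$\bigl|\widehat E(g,a,a')-\|gh_a-h_{a'}\|^2\bigr|\le\tau^2.\tag{2}$$
For a word and a sequence $a^0,\dots,a^\ell$ with $a^0=(1,0,\dots,0)$, let $e_j=g_1\cdots g_j-h_{a^j}$. Then $e_0=0$ and
$$e_j=g_je_{j-1}+\bigl(g_jh_{a^{j-1}}-h_{a^j}\bigr).\tag{3}$$
Multiplication by the indicator $g_j$ does not increase norms.

*A certificate gives an accurate estimate.* By (2), the bracket in (3) has norm at most $\sqrt6\,\tau$. Hence $\|e_\ell\|\le\sqrt6\,\ell\tau$. Line 4 estimates $\mathbb E\,h_{a^\ell}$ to within $\sqrt n\,\xi\le\tau$. The total error is at most $4\ell\tau=\delta$.

*A word without a certificate has a new prefix.* Suppose each prefix product is within $\tau$ of the set $\mathcal K=\{h_a:\|a\|_2\le1\}$. Choose the $a^j$ so that $\|e_j\|\le\tau$. The bracket in (3) then has norm at most $2\tau$, and (2) shows that the $a^j$ form a certificate. So each word selected in line 3 has a prefix product at distance more than $\tau$ from $\mathcal K$.

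*There are few new prefixes.* Suppose line 3 extends the list at least $I$ times. Let $\psi_1,\dots,\psi_I$ be such prefixes, one from each of the first $I$ extensions. Let $K_i$ be the Gram matrix of $\psi_1,\dots,\psi_i$. The Schur complement formula gives
$$\frac{\det(\mathrm{Id}+\tau^{-2}K_i)}{\det(\mathrm{Id}+\tau^{-2}K_{i-1})}=1+\min_a\Bigl\{\tau^{-2}\Bigl\|\psi_i-\sum_{j<i}a_j\psi_j\Bigr\|^2+\|a\|_2^2\Bigr\}\ge2.$$
Indeed, the earlier $\psi_j$ are already in the list, so the first term in the braces exceeds $1$ when $\|a\|_2\le1$. Otherwise the second term does.

Write $K_I=K'+K''$, the Gram matrices of the projections onto $V$ and $V^\perp$. Then $K'$ has rank at most $D$ and trace at most $I$, while $\operatorname{tr}K''\le I\tau^2/4$. Concavity of $\ln\det$ and Jensen's inequality give
$$I\ln2\le\ln\det(\mathrm{Id}+\tau^{-2}K')+\tau^{-2}\operatorname{tr}K''\le D\ln\Bigl(1+\frac{I}{D\tau^2}\Bigr)+\frac I4.$$
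Thus $x=I/D$ satisfies $0.44\,x\le\ln(1+x)+2\ln(1/\tau)$, and $I=O(D\log(2/\tau))$.

The final list has length $n=O(\ell D\log(2/\tau))$. Its table has $Gn^2$ entries, each with $O(n^2\tau^{-4}\log(2Gn/\beta))$ samples. This gives the stated bound. ∎

In our setting $\tau^2/4=\varepsilon^8/256$, and every product is a refusal indicator. Proposition 1 applies with $D=W(\varepsilon^8/256)$. Together with Lemma 4, it yields a function $\widehat U$, taking finitely many values, with
$$|\widehat U(f)-U(f)|\le7\varepsilon^2\quad\text{for every contract }f.\tag{4}$$

### Step 2: Learning the Revenue

Let $\rho(q)=P(\min_sc_\omega(q,s)\le1)$, which is nonincreasing in $q$. Suppose the platform pays $1$ at level $q$ and nothing elsewhere. By the tie-breaking rule, it receives level $q$ with probability exactly $\rho(q)$. Under any contract, the probability of receiving a level at least $q$ is at most $\rho(q)$.

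Apply Lemma 3 to $1-\rho$ with $\eta=\varepsilon$. Let $\bar q$ be the largest level at which the estimate of $\rho$ is at least $7\varepsilon$. Level $0$ qualifies, since $\rho(0)=1$. Then $\rho\ge\varepsilon$ up to $\bar q$, and $\rho<13\varepsilon$ above it.

For $q\le\bar q$, the same contract evaluates $R(q)$ to within $\varepsilon$ in $\widetilde O(\varepsilon^{-3})$ rounds. Lemma 3 gives an estimate $\widehat R\in[0,1]$ within $6\varepsilon$ of $R$ on these levels. Set $\widehat R=1$ above $\bar q$. For $\widehat\pi(f)=\mathbb E\,(\widehat R-f)(x_f)$ we obtain
$$|\widehat\pi(f)-\pi(f)|\le19\varepsilon\quad\text{for every }f.\tag{5}$$

### Step 3: Selecting the Contract

Let $f$ and $f^+=f+\varepsilon\chi$ be contracts. The choice $x_f$ remains available under $f^+$, and $x_{f^+}$ is available under $f$. Therefore
$$\mathbb E\,\chi(x_f)\le\frac{U(f^+)-U(f)}{\varepsilon}\le\mathbb E\,\chi(x_{f^+}).\tag{6}$$

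Take $\chi=\widehat R-f$. Then $f^+$ is a contract, because $Z$ is convex and contains the diagonal. Let $\Delta(f)$ be the middle term of (6). Since $|f^+-f|\le\varepsilon$,
$$\widehat\pi(f)\le\Delta(f)\le\widehat\pi(f^+)+\varepsilon.$$
By (4), $\widehat U$ estimates $\Delta$ to within $14\varepsilon$. The platform finds a maximizer $f_*$ of this estimate and outputs $f_*^+$.

**Proposition 2.** *Let $D=W(\varepsilon^8/256)$. With probability at least $1-\beta$, Steps 0–3 output a contract with profit at least $\sup_f\pi(f)-67\varepsilon$, and the number of rounds they use is*
$$O\!\left(D^4\varepsilon^{-30}\log^6\frac{2MD}{\varepsilon\beta}\right).\tag{7}$$

*Proof.* Give each of Steps 0–2 failure probability $\beta/3$. While the evaluations in Steps 0 and 2 are accurate, their number is bounded by Lemma 3, so a union bound over that many evaluations suffices. These two steps use $O(\varepsilon^{-14}\log^2(2M/\varepsilon\beta))$ rounds. Proposition 1 bounds Step 1 by (7). For every $f$,
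$$\widehat\pi(f_*^+)\ge\Delta(f_*)-\varepsilon\ge\Delta(f)-29\varepsilon\ge\widehat\pi(f)-29\varepsilon.$$
Now apply (5) twice. ∎

## 4 THEORETICAL ANALYSIS

### 4.1 Regret

The online algorithm runs Steps 0–3 in phases, with $\varepsilon=2^{-4},2^{-5},\dots$ and $\beta=T^{-2}$. It stops exploring when a phase would exceed $\varepsilon T$ rounds. From then on it posts the output of the last completed phase, or the zero contract if there is none. It needs to know only $T$, $M$ and the detector.

**Theorem 1 (Regret Upper Bound).** *There is an absolute constant $C$ such that the following hold for every detector.*

*(a) For every population, $\mathfrak R_T=O(\varepsilon T\log T)$ whenever $\varepsilon\in\{2^{-4},2^{-5},\dots\}$ satisfies*
$$T\ge C\,W(\varepsilon^8/256)^4\,\varepsilon^{-31}\log^6(2MT).$$

*(b) Under Assumption 1,*
$$\mathfrak R_T=O_{k,r,\Lambda}\!\left(T^{\,1-\frac1{32k+95}}\log^{r+1}(2MT)\right).$$

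*Proof.* (a) The condition implies $D\le T$ and $1/\varepsilon\le T$. For $C$ large it makes (7) at most $\varepsilon T$, and the same bound holds for all earlier phases. There are $O(\log T)$ phases, so the failure events of Proposition 2 contribute $O(1)$ regret.

Outside these events, all phases up to accuracy $\varepsilon$ complete, using $O(\varepsilon T\log T)$ rounds in total. The caps on the later phases sum to at most $\varepsilon T$. Each exploration round costs at most $2$, and each remaining round costs at most $67\varepsilon$.

(b) Lemma 1 with $J=1024\,\varepsilon^{-8}$ gives
$$W(\varepsilon^8/256)^4=O_{k,r,\Lambda}\bigl(\varepsilon^{-32k-64}\log^{8r}(1/\varepsilon)\bigr).$$
So the condition in (a) holds for a power of two $\varepsilon$ of order $(\log^{8r+6}(2MT)/T)^{1/(32k+95)}$. Since $(8r+6)/95\le r$, the claim follows. If this $\varepsilon$ exceeds $1/16$, the claim follows from $\mathfrak R_T\le2T$. ∎

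The exponent does not depend on the number of contract parameters, the number of tools, or the accuracy of the detector.

### 4.2 Extension to Quality Requirements

A platform that fears effort degradation maximizes profit subject to a floor on mean quality [1, Eq. (3)]. Let $\kappa(q)\in[0,1]$ be the known score of level $q$. Let $Q(f)$ be the expected score under $f$.

**Theorem 2 (Profit–Quality Frontier).** *With probability at least $1-\beta$, and within the round bound (7), the platform can find a list of $1+1/\varepsilon$ contracts and estimate $\pi$ and $Q$ on the list to within $\varepsilon$, so that the following holds. For every contract $f$ that never pays more than $1-\varepsilon$, some lottery over the list has expected profit at least $\pi(f)-69\varepsilon$ and expected quality at least $Q(f)-69\varepsilon$.*

*Proof.* For $\mu\in\{0,\varepsilon,\dots,1\}$, repeat Step 3 with
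$$\chi=(1-\mu)(\widehat R-f)+\mu\kappa,$$
maximizing over contracts $f$ that pay at most $1-\varepsilon$. Here $|\chi|\le1$. Also $f+\varepsilon\chi$ is a contract, since it is a nonnegative combination of the contracts $f/(1-\varepsilon)$, $\widehat R$ and $\kappa$ with total weight at most $1$.

The calculation in Proposition 2 shows that the output $f_\mu$ satisfies
$$(1-\mu)\bigl(\pi(f_\mu)-\pi(f)\bigr)+\mu\bigl(Q(f_\mu)-Q(f)\bigr)\ge-67\varepsilon$$
for every such $f$. For fixed contracts, the left side is $3$-Lipschitz in the weight $\mu$. Hence for every $\mu\in[0,1]$, some listed contract makes it at least $-69\varepsilon$. By the minimax theorem, one lottery does so for all $\mu$, and in particular for $\mu=0$ and $\mu=1$. Posting each listed contract $O(\varepsilon^{-2}\log(1/\varepsilon\beta))$ times gives the estimates. ∎

For any quality floor, a linear program on the estimates then selects a lottery with $O(\varepsilon)$ loss in both objectives. The floor is not enforced during exploration.

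### 4.3 Lower Bound

**Theorem 3 (Regret Lower Bound).** *Fix $k\ge1$, $T\ge2$ and any detector. There are $M=2^{O(\sqrt{\log T})}$ and a revenue function, which may be revealed to the platform, such that every algorithm has*
$$\mathfrak R_T\ge T^{\,1-2/k}\,2^{-O(\sqrt{\log T})}$$
*on some population satisfying Assumption 1 with $r=\Lambda=1$. The implied constants are absolute.*

*Proof.* Set
$$m=\lceil\sqrt{\log_2T}\rceil,\qquad M=m2^{m+2},\qquad w=\frac1{M+2^{m+1}},$$
$$N=\lceil4T^2/w\rceil,\qquad n=\lceil N^{1/k}\rceil,\qquad \lambda=\frac1{2Mn}.$$
Note that $\binom Mm\ge(M/m)^m\ge4T$.

*The creators.* Revenue is deterministic, with $R(q)=2\lambda q$. A creator is described by $v\in\{0,1,2\}^M$, with $v_0=0$. Her cost is $\lambda(2q-v_q)$ in both modes. This is nondecreasing in $q$ and lies in $[0,1]$.

Given a contract, put $p_q=(R(q)-\max_sf(q,s))/\lambda$. The creator maximizes $v_q-p_q$, and the platform earns $\lambda p_q$. Since $p_0\le0$, her choice satisfies $p_q\le v_q$. Her mode is determined by the contract and her level, so the label carries no further information.

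For an $m$-element set $S\subseteq\{1,\dots,M\}$, the population $P_S$ has two kinds of creators.

- For each level $j\ge1$, a *specialist* of mass $w$ has $v_j=2$ and all other coordinates zero.
- *Generalists* have total mass $2^{m+1}w$. Their $v$ is uniform on $\{0,1\}^M$, conditioned on $\sum_{q\in S}v_q$ being odd.

Let $P_0$ be the same population without the conditioning.

*High profit requires finding $S$.* Let $Y=\{q\ge1:p_q\le1\}$. Define $b(Y,v)=2-\mathbf 1\{j\in Y\}$ for specialist $j$. For a generalist, define $b(Y,v)=\mathbf 1\{v_q=1\text{ for some }q\in Y\}$. The platform earns at most $\lambda b(Y,v)$.

Any set of a generalist's coordinates that does not contain $S$ is uniformly distributed. So the mean of $b$ under $P_S$ is
$$B_S(Y)=w(2M-|Y|)+2^{m+1}w\bigl(1-2^{-|Y|}\mathbf 1\{S\not\subseteq Y\}\bigr).$$
The value $B=B_S(S)$ does not depend on $S$. Let $f_S$ be the label-independent contract with $p_0=0$, with $p_q=1$ on $S$, and with $p_q=2$ elsewhere. It earns exactly $\lambda B$. For $Y\ne S$ and $j=|Y|-m$,
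$$B-B_S(Y)=w\bigl(j+2^{1-j}\mathbf 1\{S\not\subseteq Y\}\bigr)\ge w,\tag{8}$$
because $j+2^{1-j}\ge2$ for all integers $j$, and $j\ge1$ when $Y\supsetneq S$.

*The set $S$ is hard to find.* Order the levels $1,\dots,M$ by increasing $p_q$, with higher levels first among ties. A generalist chooses level $0$, or the first level in this order, or the first level with $v_q=1$. Her choice is therefore determined by the position of her first $1$.

Let $i_S$ be the last position occupied by $S$. Under $P_S$ the first $i_S-1$ coordinates are uniform, and if they are all zero then the next one is $1$. So the laws of the response under $P_S$ and $P_0$ are within total variation $2^{-i_S}$. For a fixed contract and a uniformly random $S$,
$$\mathbb E\,2^{-i_S}=\binom Mm^{-1}\sum_{i=m}^M\binom{i-1}{m-1}2^{-i}\le\binom Mm^{-1}.$$

Run the algorithm on $P_0$, independently of $S$, and couple this run round by round with a run on $P_S$. The runs separate with probability at most $T/\binom Mm\le1/4$. The run on $P_0$ ever has $Y_t=S$ with probability at most $1/4$. Hence the run on $P_S$ never has $Y_t=S$ with probability at least $1/2$. By (8),
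$$\mathbb E\sum_tb(Y_t,v^t)\le T(B-w/2).\tag{9}$$

*Reduction to $k$ traits.* Draw $N$ creators independently from $P_S$, and let $\widehat P$ be uniform on them. Place them at distinct points of $\{0,\frac1n,\dots,\frac{n-1}n\}^k$. Their costs differ by at most $2\lambda\le1/n$, so costs are $1$-Lipschitz in the assigned point. The formula $\min_i\{c^{(i)}(q,s)+\|\theta-\theta_i\|_\infty\}$ extends them to the cube. Thus $\widehat P$ satisfies Assumption 1.

Among $T$ arrivals from $\widehat P$, some index repeats with probability at most $T^2/(2N)\le w/8$. Given $S$ and no repetition, the arrivals are i.i.d. from $P_S$. Since $0\le b\le2$, (9) bounds the algorithm's expected total profit by $\lambda T(B-w/4)$. Meanwhile $f_S$ earns $\lambda B$ per round on average over $\widehat P$. Some realization of $(S,\widehat P)$ therefore has
$$\mathfrak R_T\ge\frac{\lambda wT}4\ge\frac{w^2}{80M}\,T^{1-2/k},$$
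where we used $n\le10\,T^{2/k}/w$. Both $M$ and $1/w$ are $2^{O(\sqrt{\log T})}$. ∎

For fixed $k,r,\Lambda$ and the worst case over $M\le T$, the minimax exponent thus lies between $1-2/k$ and $1-1/(32k+95)$.

Taking $k=\lceil\log_2T\rceil$ gives a population with $T^{2+o(1)}$ types and regret $T^{1-o(1)}$. So some restriction on the population is necessary for any exponent below $1$. By Lemma 1, the same example shows that the power $4$ of $W$ in Theorem 1(a) cannot be replaced by a power below $1/2$.

## 5 RELATED WORK

### 5.1 Creator Economy

Zhu et al. [2] introduced online learning of feature-based contracts, and Liu et al. [1] added GenAI and a detector. Both measure difficulty by the dimension of a chosen contract family. Their exponents are smaller than ours for small families, but they compete only within the family. Recent models study compensation without a detector [17] and the disclosure of GenAI use [18]. Our subject is how to learn the contract when the creators' technologies are unknown.

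### 5.2 Learning for Contract Design

Online contract design began with Ho et al. [3]. For general hidden actions, the results of Zhu et al. [4] were sharpened to $\widetilde\Theta(T^{m/(m+1)})$ by Ai et al. [5]. That lower bound uses one type, so low diversity does not help in general. In our model only a binary mode is hidden, which is what gives Lemma 2.

Other ways of avoiding exponential dependence use stochastic dominance and diminishing returns [6], a known finite set of types [7], or single-parameter types [8, 19]. We allow a continuum of multi-parameter types with an unknown map from types to costs. Moving a contract slightly toward the revenue, as in Step 3, is a standard device [4, 16].

### 5.3 Learning from Threshold and Choice Queries

Castiglioni et al. [9] learn an $n$-dimensional distribution function on a grid from $\varepsilon^{-3}$ one-bit queries, times a logarithm raised to the power $O(n)$. Applied to the cost vector, this is exponential in the number of quality levels. Our bisection, and the dyadic boxes in Lemma 1, follow ideas that they use. Our boxes live in hidden coordinates and appear only in the analysis.

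Chakrabarty and Huang [10] reconstruct coverage functions with small support from exact queries. Susan et al. [11] identify the amplification of noise in the analogous problem for rankings, and control it when the frequent rankings are random. Proposition 1 tolerates noise and needs no atoms at all.

Algorithm 1 borrows the observation table, and the rule of adding all prefixes, from Angluin [12]. Certificates replace her equivalence queries. They resemble an approximate form of the flat-extension condition in moment problems [13]. Liu and Moitra [14] control a similar accumulation of error when learning low-rank sequence models from conditional queries. The determinant argument is the usual information-gain bound, with the split into a low-rank part and a tail as in [15].

## 6 CONCLUSION

When quality is observed, a platform can compete with all bounded contracts at a cost polynomial in the diversity of its creators and polylogarithmic in the number of quality levels. For $k$ Lipschitz traits and a fixed number of tools, the minimax regret is $T^{1-\Theta(1/k)}$ for every detector with known error rates.

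We have not determined the exact exponent, and the constants in our upper bound are large. Algorithm 1 and Step 3 search over exponentially many candidates, so efficient versions remain open. Adversarial arrivals, and detectors whose error rates depend on the amount of human editing, are also outside our results.

## A PROOF

### A.1 Proof of Lemma 1

Split the range of $y$ into $J$ equal intervals. With $N$ types, replace $y$ by the midpoint of its interval. For each type this changes $\phi_f$ on at most one interval. The resulting functions lie in a space of dimension $NJ$.

Now suppose Assumption 1 holds. Truncating costs at $1$ does not change $u_\omega(f)$. Hence $u_\omega(f)=\max_iu_i(\theta,\sigma_i)$, where
$$u_i(\theta,\sigma_i)=\max_{q,s}\{f(q,s)-c_i(\theta,\sigma_i;q,s)\}$$
is $\Lambda$-Lipschitz in $\theta$ and nondecreasing in $\sigma_i$.

Split $[0,1]^k$ into $\lceil\Lambda J\rceil^k$ equal cubes. Call the product of a cube and a $y$-interval a *block*. Replace $(\theta,y)$ by the center of its block. This changes $\phi_f$ only if $|u_\omega(f)-y|\le1/J$, an event of probability at most $2/J$. On each block, the new function is the indicator of a product of lower sets in $\sigma_1,\dots,\sigma_r$.

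Condition on a block of positive probability. Write each $\sigma_i$ as a nondecreasing function of a uniform variable $\zeta_i\in[0,1]$. The $\zeta_i$ may be dependent. Atoms require extra randomness here. That is harmless, since conditional expectation maps an approximating subspace back without increasing its dimension or its errors.

Up to a null set, our event is $\zeta\in\prod_i[0,a_i)$. Let $p=\lceil\log_2(rJ)\rceil$, and round each $a_i$ down to a multiple of $2^{-p}$. This loses conditional mass at most $1/J$.

Dyadic boxes with sides at least $2^{-p}$ have $K=(p+1)^r$ shapes. The rounded set is a disjoint union of such boxes, with at most one of each shape. Call a box *heavy* if its conditional mass is at least $1/(JK)$. Dropping the other boxes loses mass at most $1/J$. Boxes of one shape are disjoint, so there are at most $JK^2$ heavy boxes, and they do not depend on $f$.

Thus $\phi_f$ differs with probability at most $4/J$ from a $\{0,1\}$-valued function in the span of the heavy boxes of all blocks. This span has dimension at most $\lceil\Lambda J\rceil^kJ\cdot JK^2$. ∎

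### A.2 Proof of Lemma 2

It suffices to consider $(a,b),(a',b')\in Z$ with $a<a'$ and $b>b'$.

The segment from $(a,b)$ to $(1,1)$ contains a point $(a',b'')$ with $b''\ge b$. The maximum $(a',b)$ lies between this point and $(a',b')$, so it is in $Z$.

Likewise, the segment from $(0,0)$ to $(a',b')$ contains a point $(a,b'')$ with $b''\le b'$. The minimum $(a,b')$ lies between this point and $(a,b)$.

The product formula follows from $u_\omega(f\vee f')=\max\{u_\omega(f),u_\omega(f')\}$.

To sample $\phi_f$, draw $y$. If $y\le\max_sf(0,s)$, record $0$. Otherwise post $f$ with the payment at level $0$ replaced by $y$ for every label, and record $1$ exactly when the creator returns level $0$. She does so if her best utility at positive levels is below $y$, and does not if it is above $y$. Equality has probability zero. ∎

### A.3 Proof of Lemma 3

Evaluate $F$ at $0$ and $M'$. Whenever an interval $[a,b]$ has $b-a\ge2$ and estimated increment above $3\eta$, evaluate its integer midpoint and recurse on both halves.

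A split interval has true increment above $\eta$. Intervals at the same depth have disjoint interiors, so at most $1/\eta$ are split at each depth. Splits occur at no more than $\lceil\log_2(M'+1)\rceil$ depths.

A point that is not a landmark lies inside an unsplit interval of length at least $2$. The true increment on that interval is at most $5\eta$. ∎

### A.4 Proof of Lemma 4

Suppose $z^j$ was defined by the pair $(s,i)$. Let $q_j$ be the least level with $f(q_j,s)\ge i/L$, or $M+1$ if there is none. Put $f^-=\bigvee_jo_{j,q_j}$. By the minimality of $z^j$, we have $f^-\le f$.

Let a creator choose $(q,s)$ under $f$, and let $i=\lfloor Lf(q,s)\rfloor$. If $i=0$, her utility is below $\delta$. Otherwise the offer indexed by $(s,i)$ sits at a level no higher than $q$. In mode $s$ it costs her no more, and it pays at least $f(q,s)-\delta$. In both cases $u_\omega(f^-)\ge u_\omega(f)-\delta$. Hence $|U(f^-)-U(f)|\le\delta$.

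By Lemma 2, $\phi_{f^-}=\prod_j\phi_{o_{j,q_j}}$. Replace each $q_j$ by the largest landmark for $j$ that is not above it. The indicators are nested, so each factor changes with probability at most $5\eta$. The product changes with probability at most $5\ell\eta=5\delta$. The resulting word has mean within $6\delta$ of $1-U(f)$. ∎
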